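\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Delay Bound for Decentralized Sequential Detection via Universal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sreedharan and Sharma introduced a decentralized sequential test in which local nodes use a universal source code and report to a fusion center over a noisy multiple access channel. Their main theorem bounds the asymptotic detection delay, almost surely and in expectation. We prove this theorem from the strong law of large numbers and Markov's inequality, without renewal theory or stochastic domination. The proof does not need their higher moment conditions on the likelihood ratios. It also gives a smaller constant, which is the exact limit whenever the drift due to channel noise alone is small enough. Their theorem on the stopping time of a single node follows from the same elementary lemma.
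\end{abstract}

\section{Introduction}
In decentralized sequential detection, several nodes observe a phenomenon and send short messages to a fusion center (FC), which chooses when to stop and which hypothesis to accept. Spectrum sensing in Cognitive Radios is a standard application. Optimal policies are rarely available, and so a test is usually judged by how its delay grows with its thresholds.

For known distributions and perfect reporting channels, asymptotically optimal tests are given in \cite{Mei} and \cite{FM}. Noisy reporting channels are treated in \cite{YMW}, and a noisy multiple access channel (MAC) in \cite{SS12}. For an unknown alternative, \cite{JB} builds one sided tests from universal source codes. Sreedharan and Sharma \cite{SS13} combine a two sided version of these tests with the MAC. They obtain the asymptotics of the stopping time at a single node \cite[Theorem 2]{SS13} and a bound on the delay of the decentralized test \cite[Theorem 3]{SS13}. We refer to the latter as their main theorem. A similar bound for another local statistic is stated in \cite{GSS}, which refers to \cite{SS12,SS13} for the method of proof. A robust variant of the algorithm is studied in \cite{SaS}.

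The only proof of the main theorem known to us is \cite[Appendix D]{SS13}. It bounds the FC statistic by a worst case random walk until the local nodes have settled, and then estimates the time needed to return from the random level so reached. This takes renewal theorems for first passage times \cite{Gut}, limit and uniform integrability theorems for last exit times \cite{Gut,Janson}, moment convergence for a sum whose random index is not a stopping time \cite{Gut}, and a stochastic domination that is asserted there without proof.

In this paper two observations replace these tools. First, to first order, all the nodes switch from silence to the correct symbol at the same \emph{deterministic} time. The almost sure bound therefore follows from the strong law on three deterministic time intervals. Second, a test that has not stopped lies between its two thresholds, whatever the nodes sent earlier. One block of samples whose sum spans this gap stops the test, and this gives the bound in expectation.

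The individual devices are classical. Local thresholds proportional to the local drifts appear in \cite{Mei}. Domination by a last exit time is the method of Lai \cite{Lai}, and is also used in \cite{SS13}. The block argument is Stein's \cite{Stein}. A piecewise constant drift at the FC is used as an approximation in \cite[Section VII-B]{SS13}. Our contribution is the resulting short proof, with its weaker hypotheses and exact constant. We do not reprove the results of \cite{SS13} on error probabilities, and we do not use them (see Remark \ref{rem:error}).

Section \ref{sec:model} sets up the single node test, and Section \ref{sec:single} gives its asymptotics and the one lemma that we need. Section \ref{sec:dec} recalls the decentralized algorithm. Section \ref{sec:main} contains the main theorem and an example, and Section \ref{sec:con} concludes. The two theorems are proved in the appendices.

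\section{Model for Single Node}
\label{sec:model}
Under $H_i$, $i=0,1$, the observations $X_1,X_2,\ldots$ are i.i.d.\ with density $f_i$ with respect to a common measure (counting measure for a finite alphabet). Probability and expectation are written $P_i$ and $E_i$. The node knows $f_0$ and a number $\lambda>0$. As in \cite{SS13}, the divergence satisfies $\lambda\le D(f_1\|f_0)<\infty$. Logarithms are natural, $x^+=\max(x,0)$ and $\sup\emptyset=0$.

Let $L_n(X_1^n)$ be the length in nats of the codeword for $X_1,\ldots,X_n$. For quantized data we include in it $n$ times the logarithm of the quantization step. The test statistic is
\begin{equation}
\label{eq:W}
\widehat W_n=-L_n(X_1^n)-\sum_{k=1}^n\log f_0(X_k)-n\frac{\lambda}{2}.
\end{equation}
Under $H_i$ put
\[
e_n=-L_n(X_1^n)-\sum_{k=1}^n\log f_i(X_k),\qquad
N_i^*(\epsilon)=\sup\{n\ge1:|e_n|>n\epsilon\}.
\]
Following \cite{SS13}, we assume pointwise universality, that is, $e_n/n\to0$ a.s. The code and the quantizer enter our theorems only through assumptions on $e_n$.

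To treat both hypotheses together, let
\[
\sigma_0=-1,\quad \sigma_1=1,\qquad d_0=\frac{\lambda}{2},\quad d_1=D(f_1\|f_0)-\frac{\lambda}{2}.
\]
Then under $H_i$,
\begin{equation}
\label{eq:V}
V_n:=\sigma_i\widehat W_n=S_n+\sigma_ie_n,\qquad
S_n=\begin{cases}
n\lambda/2, & i=0,\\[2pt]
\sum_{k=1}^n\Big(\log\frac{f_1(X_k)}{f_0(X_k)}-\frac{\lambda}{2}\Big), & i=1.
\end{cases}
\end{equation}
In both cases $S_n$ is a random walk with drift $d_i>0$.

\section{Asymptotic Properties of the Single Node Test}
\label{sec:single}
The following lemma contains everything that we use about a local node.

\begin{lemma}
\label{lem:local}
Under $H_i$, with $d=d_i$, the following hold.
\begin{itemize}
\item[(a)] Almost surely, $\inf_nV_n>-\infty$ and, whenever $0<s<1/d<s'$, for all large $x$,
\[
V_n<x\ \text{ for all } n\le sx,\qquad V_n\ge x\ \text{ for all } n>s'x.
\]
\item[(b)] Let $T=\sup\{n\ge1:V_n<nd/2\}$ and $p\ge1$. If $E_i[N_i^*(d/4)^p]<\infty$, then $E_i[T^p]<\infty$.
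\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) By \eqref{eq:V} and the strong law, $V_n/n\to d$ a.s. On this event, take $\epsilon>0$ with $s(d+\epsilon)<1<s'(d-\epsilon)$. There is a finite random $K$ such that $n(d-\epsilon)-K\le V_n\le n(d+\epsilon)+K$ for all $n$. This gives all three claims.

(b) By \eqref{eq:V}, $T\le\max\{N_i^*(d/4),T'\}$, where $T'=\sup\{n\ge 1:S_n<3nd/4\}$. Under $H_0$, $T'=0$. Under $H_1$, the variable $Q=3d/4-S_1$ has negative mean, and $E_1[e^Q]<\infty$ because $E_1[f_0(X_1)/f_1(X_1)]\le1$. Since $(e^{rQ}-1)/r$ decreases to $Q$ as $r\downarrow0$, monotone convergence gives $\phi:=E_1[e^{rQ}]<1$ for some $r\in(0,1]$. By Markov's inequality, $P_1(T'\ge k)\le\sum_{n\ge k}\phi^n$. Thus all moments of $T'$ are finite.
\end{IEEEproof}

For $0<\alpha,\beta<1$ let $a_1=|\log\alpha|$, $a_0=|\log\beta|$ and $N^j=\inf\{n\ge1:\sigma_j\widehat W_n\ge a_j\}$, $j=0,1$. The single node test stops at $N=\min(N^0,N^1)$. The next result is \cite[Theorem 2]{SS13}, without its conditions on the $(p+1)$th moments of $\log f_0(X_1)$ and $\log f_1(X_1)$. It is not needed for the decentralized test.

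\begin{theorem}
\label{thm:single}
Under $H_i$, as $\alpha,\beta\to0$, the following hold.
\begin{itemize}
\item[(a)] Both $N/a_i$ and $N^i/a_i$ tend to $1/d_i$ a.s.
\item[(b)] If $p\ge1$ and $E_i[N_i^*(\epsilon)^p]<\infty$ for all $\epsilon>0$, then $E_i[N^q]/a_i^q$ and $E_i[(N^i)^q]/a_i^q$ tend to $d_i^{-q}$ for $0<q\le p$.
\item[(c)] If $i=1$, $\rho^2:=\mathrm{Var}_1(S_1)\in(0,\infty)$ and $e_n/\sqrt n\to0$ a.s., then
\[
\frac{N-a_1/d_1}{\sqrt{\rho^2d_1^{-3}a_1}}\to\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix \ref{app:single}.
\end{IEEEproof}

\section{Decentralized Detection}
\label{sec:dec}
\subsection{Algorithm}
There are $L$ independent nodes of the above kind, and a subscript $l$ marks the quantities belonging to node $l$. For $0<c<1$ let
\[
D_{tot}^i=\sum_{l=1}^Ld_{i,l},\qquad \gamma_{i,l}=\frac{d_{i,l}}{D_{tot}^i}\,|\log c|.
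\]
The MAC noise $Z_1,Z_2,\ldots$ is i.i.d.\ and independent of the observations, and $g_\mu$ denotes the density of $Z_1+\mu$. With fixed design parameters $b_0,b_1,\mu_0,\mu_1$, the test of \cite{SS13} is as follows.
\begin{itemize}
\item[(i)] At each time $k$, node $l$ updates \eqref{eq:W} and sends
\[
Y_{k,l}=b_1\mathbb I\{\widehat W_{k,l}\ge\gamma_{1,l}\}+b_0\mathbb I\{\widehat W_{k,l}\le-\gamma_{0,l}\}.
\]
\item[(ii)] The FC observes $Z_k+u_k$, where $u_k=\sum_lY_{k,l}$, and forms
\[
F_n=\sum_{k=1}^n\xi(Z_k+u_k),\qquad \xi(y)=\log\frac{g_{\mu_1}(y)}{g_{-\mu_0}(y)}.
\]
\item[(iii)] The FC stops at $N_d=\inf\{n\ge1:|F_n|\ge|\log c|\}$. It accepts $H_1$ if $F_{N_d}>0$ and $H_0$ otherwise.
\end{itemize}
For the analysis we let all the processes run on after $N_d$.

\subsection{Drifts at the Fusion Center}
The input $u_k$ lies in the finite set $\mathcal U$ of sums of $L$ terms from $\{0,b_0,b_1\}$. For $u\in\mathcal U$ let $m(u)=E[\xi(Z_1+u)]$ be the corresponding drift, taken to be finite (see Remark \ref{rem:hyp}). Under $H_i$, the drift when every node is right is $\Delta(\mathcal A^i)=m(Lb_i)$, and the increment when every node is wrong is $\xi_1^*=\xi(Z_1+Lb_{1-i})$.

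It is part of the setting of \cite[Section VIII and Appendix D]{SS13} that $\Delta(\mathcal A^i)$ points towards the correct threshold and that $E[\xi_1^*]$ is the least favourable drift. Of these conventions we use only the consequences
\begin{equation}
\label{eq:standing}
\sigma_i\Delta(\mathcal A^i)>0,\qquad \sigma_im(0)\ge-E[|\xi_1^*|].
\end{equation}

\section{Asymptotic Properties of the Decentralized Test}
\label{sec:main}
Define
\[
t_i=\frac1{D_{tot}^i}+\frac1{|\Delta(\mathcal A^i)|}\left(1-\frac{\sigma_im(0)}{D_{tot}^i}\right)^{+},\qquad
M_i=\frac1{|\Delta(\mathcal A^i)|}\left(1+\frac{E[|\xi_1^*|]}{D_{tot}^i}\right).
\]
Here $M_i$ is the constant of \cite{SS13}. The second inequality in \eqref{eq:standing}, which is used nowhere else, gives
\begin{equation}
\label{eq:compare}
t_i\le\frac1{D_{tot}^i}+M_i.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $p\ge1$, and suppose that $E_i[N_{i,l}^*(\epsilon)^p]<\infty$ for all $\epsilon>0$ and all $l$. Under $H_i$, as $c\to0$, the following hold.
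\begin{itemize}
\item[(a)] $\big(N_d/|\log c|-t_i\big)^+\to0$ a.s.\ and in $L^p$. In particular, by \eqref{eq:compare},
\[
\limsup_{c\to0}\frac{N_d}{|\log c|}\le\frac1{D_{tot}^i}+M_i\ \text{ a.s.},\qquad
\limsup_{c\to0}\frac{E_i[N_d]}{|\log c|}\le\frac1{D_{tot}^i}+M_i.
\]
\item[(b)] If $|m(0)|<D_{tot}^i$, then $N_d/|\log c|\to t_i$ a.s.\ and in $L^p$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}
\label{rem:hyp}
Part (a) with $p=1$ contains \cite[Theorem 3]{SS13}. Our hypothesis is condition (i) there, which is written out for $H_0$ and is read with $N_{1,l}^*$ under $H_1$, as in \cite[Section V]{GSS}. The other conditions of that theorem, namely finite variances and moments of some order above two for the local log likelihood ratios and for $\xi_1^*$, are not needed. The proof of (a) is unchanged if $\sigma_im(u)=+\infty$ for some $u$, since the strong law covers that case.
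\end{remark}

\subsection{Example: Gaussian Noise}
Let $Z_1\sim\mathcal N(0,v)$, $\mu_0=\mu_1=\mu>0$ and $b_1=-b_0=b>0$. Then $\xi(y)=2\mu y/v$, $m(0)=0$ and $|\Delta(\mathcal A^i)|=2\mu Lb/v$. Theorem \ref{thm:main}(b) gives
\[
\frac{N_d}{|\log c|}\to\frac1{D_{tot}^i}+\frac{v}{2\mu Lb}\qquad\text{a.s.\ and in }L^p.
\]
This limit approaches $1/D_{tot}^i$ as $b\to\infty$ or $v\to0$. The bound $1/D_{tot}^i+M_i$ always exceeds it by at least $1/D_{tot}^i$, because $E[|\xi_1^*|]\ge|\Delta(\mathcal A^i)|$.

\begin{remark}
\label{rem:error}
This example also shows that the separate claim of \cite[Theorem 4(b)]{SS13} on the miss probability $P_{MD}$ needs a further hypothesis. For Gaussian noise the claim is that $P_{MD}=o(c)$ if $\eta>\Lambda^{-1}(\eta)$ for some $0<\eta<R_1$. Here $\Lambda$ is the rate function of $|\xi_1^*|$ and $R_1=\min_l\big(-\log\inf_{r\ge0}E_1[(f_{0,l}/f_{1,l})^r(X_{1,l})]\big)$.

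Let each $f_{0,l}$ be uniform on three letters and each $f_{1,l}$ uniform on two of them, with $\lambda=\log(3/2)$. Then $R_1=\infty$ and $\Lambda$ grows quadratically, so the condition holds for all $\mu$ and $b$. By Lemma \ref{lem:local}(a), with $P_1$-probability tending to one no node transmits up to time $n=\lfloor|\log c|/(2D_{tot}^1)\rfloor$. Given this event, $F_1,\ldots,F_n$ is a symmetric Gaussian random walk, which is equally likely to leave through either threshold. Hence
\[
P_{MD}\ge(1-o(1))\,\tfrac12\,P\big(|\mathcal N(0,4\mu^2n/v)|\ge|\log c|\big)=c^{\,vD_{tot}^1/(4\mu^2)+o(1)},
\]
which is not $o(c)$ when $4\mu^2>vD_{tot}^1$.
\end{remark}

\section{Conclusions}
\label{sec:con}
The delay bound of Sreedharan and Sharma follows from the strong law, because the local nodes start to transmit at nearly the same deterministic time. It carries over to expectations because the FC test is two sided. The argument needs only first moments of the log likelihood ratios, and it identifies the exact first order delay when $|m(0)|<D_{tot}^i$.

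\appendices
\section{Proof of Theorem \ref{thm:single}}
\label{app:single}
Write $a=a_i$ and $d=d_i$.

(a) By Lemma \ref{lem:local}(a), $sa<N^i\le s'a+1$ for large $a$, so $N^i/a\to1/d$ a.s. Moreover $N=N^i$ as soon as $a_{1-i}>-\inf_nV_n$.

(b) The definition of $T$ gives $N\le N^i\le T+2a/d+1$. For $a\ge1$, both $N/a$ and $N^i/a$ are thus at most $T+2/d+1$, which is in $L^p$ by Lemma \ref{lem:local}(b). Dominated convergence applies.

(c) We use the classical duality between first passage times and maxima. Let $\overline W_n=\max_{1\le k\le n}\widehat W_k$. By \eqref{eq:V},
\[
|\overline W_n-S_n|\le\max_{1\le k\le n}|e_k|+\max_{1\le k\le n}(S_k-S_n).
\]
The first term is $o(\sqrt n)$ a.s. Reversing the increments shows that the second has the law of $-\min_{0\le j<n}S_j$, which is at most the a.s.\ finite variable $-\inf_{j\ge0}S_j$. The central limit theorem for $S_n$ therefore gives $(\overline W_n-nd)/(\rho\sqrt n)\to\mathcal N(0,1)$ in distribution. For real $x$ take $n=\lfloor a/d+x\sqrt{\rho^2d^{-3}a}\rfloor$. Then $(a-nd)/(\rho\sqrt n)\to-x$, and so
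\[
P_1(N^1\le n)=P_1(\overline W_n\ge a)\to P(\mathcal N(0,1)\le x).
\]
Finally, $P_1(N\ne N^1)\to0$ by the proof of (a). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Write $a=|\log c|$, $D=D_{tot}^i$ and $h=\sigma_i\xi$, so that $\sigma_iF_n=\sum_{k\le n}h(Z_k+u_k)$. Let
\[
m_0=E[h(Z_1)],\qquad \Delta=E[h(Z_1+Lb_i)]>0.
\]
Then $t_i=1/D+(1-m_0/D)^+/\Delta$. Node $l$ sends the correct symbol $b_i$ when $V_{k,l}\ge ad_{i,l}/D$, and the wrong one when $V_{k,l}\le-\gamma_{1-i,l}$.

\medskip
(a) \emph{Almost sure bound.} For $0<\epsilon<1/D$ let $k_\pm=\lfloor(1/D\pm\epsilon)a\rfloor$. Apply Lemma \ref{lem:local}(a) at each node with $x=ad_{i,l}/D$. Since $\gamma_{1-i,l}\to\infty$, almost surely for all large $a$ no node ever sends the wrong symbol, and
\begin{equation}
\label{eq:switch}
u_k=0\ \text{ for } k\le k_-,\qquad u_k=Lb_i\ \text{ for } k>k_+.
\end{equation}
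Fix $t>t_i$ and take also $\epsilon<t-1/D$. Put $\underline h(z)=\min_{u\in\mathcal U}h(z+u)$. Since $\mathcal U$ is finite, $\underline h(Z_1)$ is integrable. By \eqref{eq:switch},
\[
\sigma_iF_{\lfloor ta\rfloor}\ge\sum_{k\le k_-}h(Z_k)+\sum_{k_-<k\le k_+}\underline h(Z_k)+\sum_{k_+<k\le ta}h(Z_k+Lb_i).
\]
Each of the three sums is taken from an i.i.d.\ sequence that does not depend on $a$. By the strong law, the right side divided by $a$ tends a.s.\ to
\[
\Big(\frac1D-\epsilon\Big)m_0+2\epsilon\,E[\underline h(Z_1)]+\Big(t-\frac1D-\epsilon\Big)\Delta .
\]
This exceeds $1$ for small $\epsilon$, because $t>t_i$ implies $m_0/D+(t-1/D)\Delta>1$. Hence $N_d\le ta$ for all large $a$. Letting $t\downarrow t_i$ gives $(N_d/a-t_i)^+\to0$ a.s.

\medskip
\emph{Bound in $L^p$.} It suffices to show that $(N_d/a)^p$ is uniformly integrable for large $a$. With $T_l$ as in Lemma \ref{lem:local}(b), let
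\[
\tau=\lceil2a/D\rceil+\sum_{l=1}^LT_l .
\]
For $k>\tau$, every node has $V_{k,l}\ge kd_{i,l}/2\ge ad_{i,l}/D$, and so $u_k=Lb_i$. Fix $\kappa>2/\Delta$ and cut the times after $\tau$ into consecutive blocks of length $w=\lceil\kappa a\rceil$. The time $\tau$ is a function of the observations and is thus independent of the noise. The increments of $\sigma_iF$ over the blocks are therefore i.i.d.\ copies of $\sum_{k\le w}h(Z_k+Lb_i)$. By the law of large numbers there is a constant $a^*\ge1$ such that, for $a\ge a^*$, each increment is at least $2a$ with probability at least $1/2$.

Let $J$ be the index of the first block with such an increment, so that $P_i(J>j)\le2^{-j}$. The values $F_{\tau+(J-1)w}$ and $F_{\tau+Jw}$ cannot both lie in $(-a,a)$. Hence $N_d\le\tau+Jw$, and
\[
\frac{N_d}{a}\le\frac2D+1+\sum_{l=1}^LT_l+(\kappa+1)J\qquad\text{for } a\ge a^*.
\]
The $T_l$ are in $L^p$ and do not depend on $a$, and the geometric tail bound for $J$ is uniform in $a$. This gives the uniform integrability and proves (a).

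\medskip
(b) Let $\psi(s)=m_0\min(s,1/D)+\Delta\,(s-1/D)^+$ and fix $0<t<t_i$. Since $|m_0|<D$, we have $\max_{0\le s\le t}|\psi(s)|<1$. Put
\[
G_n=\sum_{k\le n}h\big(Z_k+Lb_i\,\mathbb I\{k>a/D\}\big).
\]
By the strong law, a random walk with integrable steps a.s.\ differs from its mean by $o(a)$, uniformly in $n\le ta$. Applied to the walks with steps $h(Z_k)$ and $h(Z_k+Lb_i)$, this gives $\max_{n\le ta}|G_n-a\psi(n/a)|=o(a)$ a.s. By \eqref{eq:switch}, a.s.\ for large $a$,
\[
\sup_n|\sigma_iF_n-G_n|\le2\sum_{k_-<k\le k_+}\max_{u\in\mathcal U}|h(Z_k+u)|
=4\epsilon a\,E\Big[\max_{u\in\mathcal U}|h(Z_1+u)|\Big]+o(a).
\]
Taking $\epsilon$ small, we get $\max_{n\le ta}|F_n|<a$, that is, $N_d>ta$, for all large $a$. Together with (a) this gives $N_d/a\to t_i$ a.s., and the uniform integrability above gives convergence in $L^p$. \hfill$\blacksquare$

\end{document}
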